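# The Price of Interpretable Features in Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned-feature two-sample test selects a few features on one half of the data and compares their means on the other half, so that a rejection comes with a short explanation. We determine how much power this costs, for densities on $[0,1]^d$ whose difference has Sobolev smoothness $s$. When $s>d/4$, the best $L^2$ separation rate of the mean embedding test with $J\ge\log^2n$ learned Gaussian locations is $(n\sqrt J)^{-s/(2s+d)}$, until it reaches the minimax rate. Only one location needs to be learned, whereas a fixed number of unlearned locations gives at best a logarithmic rate. Our lower bound holds for arbitrary features and arbitrary learning rules. It yields the trade-off between power and the size of the explanation, up to constants for $s>d/4$ and up to logarithms for $s\le d/4$. In the latter case, a learned witness function can be minimax optimal only if it takes at least order $n/\log n$ bits to write down.

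## 1 Introduction

We study how long an explanation of the difference between two distributions must be, if a test based on that explanation is to be powerful. Jitkrittum et al. (2016) proposed to explain the difference by $J$ spatial or frequency locations. They choose the locations on a training sample, and apply the mean embedding (ME) or smooth characteristic function (SCF) test of Chwialkowski et al. (2015) to held-out data. In their experiments, one to five locations often matched the quadratic-time maximum mean discrepancy (MMD) test. Classifier tests (Lopez-Paz and Oquab, 2017) and witness tests (Kübler et al., 2022) follow the same plan with a single, more complex feature. The experiments leave open whether a short explanation can always have full power, how $J$ should grow with the sample size, and whether other features would do better.

The natural benchmark is the minimax rate $n^{-2s/(4s+d)}$ for smooth alternatives (Ingster, 1987). It is attained by Gaussian MMD tests (Li and Yuan, 2024; Schrab et al., 2023), and by learned witnesses of unrestricted size (Shekhar et al., 2022; Gerber et al., 2023). For features drawn independently of the data, Choi and Kim (2024) and Mukherjee and Sriperumbudur (2025) give numbers of features that suffice for minimax optimality, and Liu et al. (2019) find how many random projections a regression test needs. For learned locations, the available guarantees concern consistency, local power at fixed $J$, and convergence of the training criterion (Jitkrittum et al., 2016; Zenati and Gretton, 2026). We know of no separation rate for these tests, and of no lower bound on the number or size of learned features.

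Our first contribution, in Sec. 3, is an upper bound on the power of any Hotelling-type test whose $J$ features are selected using $W$ bits from the training sample. The bound is finite-sample and assumes nothing about the features, not even moments. Our second contribution is to attain the bound with Gaussian features. Together these show that the best separation rate of a test of size $S=J+W$ is

$$
\Psi(n,S):=\max\Big\{n^{-\frac{2s}{4s+d}},\ \min\Big[(n\sqrt S)^{-\frac{s}{2s+d}},\ (nS)^{-\frac{s}{4s+d}}\Big]\Big\},\tag{1}
$$

in the sense made precise in Theorem 5. At $S=1$ this is the rate for *estimating* the densities. The familiar advantage of testing over estimation is therefore paid for by the length of the explanation.

Several ingredients have precedents. A gain of $\sqrt J$ from $J$ random projections appears in Lopes et al. (2011). A similar square-root law governs closeness testing when two parties hold one sample each (Andoni et al., 2019). Our treatment of the training sample is related to communication bounds for estimation (Hadar et al., 2019; Barnes et al., 2020). Communication bounds alone cannot give our result, however, since the held-out stage sees both samples and could run a minimax test with no training at all. The main new step is to reduce the held-out statistic, for arbitrary features, to a quadratic form of bounded trace and norm.

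## 2 ME tests and feature tests

We observe a training sample $(\mathbf x'_i,\mathbf y'_i)_{i=1}^n$ and a test sample $(\mathbf x_i,\mathbf y_i)_{i=1}^n$. All points are independent, with density $p$ for the $\mathbf x$'s and $q$ for the $\mathbf y$'s, on $\mathcal X=[0,1]^d$. Fix $s,L>0$. Let $\mathcal P$ be the set of pairs with $\frac12\le p,q\le2$ and $\|p-q\|_{\dot H^s}\le L$. Here $p-q$ is extended by zero, and
$$\|g\|_{\dot H^s}^2:=(2\pi)^{-d}\int|\boldsymbol\omega|^{2s}|\hat g(\boldsymbol\omega)|^2\,d\boldsymbol\omega .$$
We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *separation rate* of a level-$\alpha$ test is the infimum of the $\epsilon$ such that its power is at least $1-\beta$ against all $(p,q)\in\mathcal P$ with $\|p-q\|\ge\epsilon$. Constants $c,C>0$ depend only on $s,d,L,\alpha,\beta$ and on parameters declared fixed. Throughout, $n$ exceeds such a constant.

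**Feature tests** Given a measurable $F:\mathcal X\to\mathbb R^J$ and $\gamma>0$, set
$$
\mathbf z_i:=F(\mathbf x_i)-F(\mathbf y_i),\qquad \mathbf A:=\sum_{i=1}^n\mathbf z_i\mathbf z_i^\top+n\gamma I,\qquad U:=\sum_{i\ne l}\mathbf z_i^\top\mathbf A^{-1}\mathbf z_l .
$$
A *$(J,W)$-test* has a list of at most $2^W$ pairs $(F,\gamma)$. The list may be random, provided that it is independent of the data. The test picks an entry by any rule based on the training sample, and rejects if
$$U>t_\alpha\sqrt J,\qquad t_\alpha:=\sqrt{2(1-\alpha)/\alpha}.$$
It has level $\alpha$ for every $n$ (Lemma 6). Its *size* is $J+W$.

**ME and SCF tests** The ME test takes $F=(k_h(\cdot,\mathbf v_j))_{j=1}^J$, where $k_h(\mathbf x,\mathbf v):=\exp(-|\mathbf x-\mathbf v|^2/2h^2)$. The SCF test uses sines and cosines with a Gaussian envelope. A witness function or classifier stored in $W$ bits gives a $(1,W)$-test.

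The statistic $U$ is a recentred form of the regularized Hotelling statistic $\hat\lambda_n$ of Jitkrittum et al. Indeed, let $R$ be the sum defining $U$ with its diagonal included. The Sherman–Morrison formula gives $\hat\lambda_n=(n-1)R/(n-R)$, for the regularizer $n\gamma/(n-1)$, and we have $U\ge R-J$. Our upper bounds on power thus also cover any test that rejects when $R>J+t\sqrt J$, with $\alpha$ read as $2/(2+t^2)$. This includes the $\chi^2(J)$ calibration of $\hat\lambda_n$ at conventional levels when $J=o(n^{2/3})$.

## 3 Upper bound on test power, optimal rates for learned features

We begin with the limit that all features obey.

**Theorem 1** (Upper bound on the power of a feature test). *Fix $\delta>0$, and let $1\le J\le n$ and $1\le W\le n^2$. Every $(J,W)$-test has power at most $\alpha+\delta$ against some $(p,q)\in\mathcal P$ with*
$$
\|p-q\|\ge c\,\min\Big\{(n\sqrt J)^{-\frac s{2s+d}},\ \ J^{-\frac14},\ \ \Big(\frac{n\sqrt W}{J^{1/4}}\Big)^{-\frac s{2s+d}},\ \ \Big(\frac{nW\log n}{\sqrt J}\Big)^{-\frac s{4s+d}}\Big\}.\tag{2}
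$$

*Proof (sketch).* Spread a difference of norm $\epsilon$ over $N\asymp\epsilon^{-d/s}$ cells with random signs. Each cell has squared signal-to-noise ratio $a=n\epsilon^2/N$. Each feature then contributes order $a+\epsilon^2$ to the mean of $U$. Each learned bit contributes only order $a(a+\epsilon^2\log N)$, because it must first be extracted from noisy training data. Power requires a total of order $\sqrt J$. The full proof is in Sec. B. ∎

The ME test attains the first term of (2). Let
$$\bar J:=\min\{n^{2d/(4s+d)},\ n^{4s/d}\}.$$

**Theorem 2** (One learned location suffices). *There are $c_0,C_0>0$ such that, for $1\le J\le c_0\bar J$, the ME test of Sec. A has separation rate at most $C_0(n\sqrt J)^{-s/(2s+d)}$. It has one learned and $J-1$ random locations, and is a $(J,\log_2n)$-test.*

*Proof (sketch).* If the witness function is spread out, the random locations collect their share of its energy. Otherwise it has peaks, and a rarer peak must be higher. A search through random candidates, penalized by the logarithm of the candidate's index, finds such a peak with no logarithmic loss in the rate. The full proof is in Sec. C. ∎

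Optimizing all the locations and bandwidths cannot improve this rate.

**Corollary 3** (Rate of the ME test). *Fix $B\ge1$. Consider ME tests whose locations, of norm at most $n^B$, and whose bandwidths and $\gamma$, in $[n^{-B},n^B]$, are arbitrary functions of the training sample. For $\log^2n\le J\le c_0\bar J$, their best separation rate is*
$$\Theta\big((n\sqrt J)^{-s/(2s+d)}\big).$$
*For $J<\log^2n$ the upper bound is unchanged, and the lower bound is $c(n\log n)^{-s/(2s+d)}$. The lower bounds also hold for SCF tests.*

The one learned location cannot be dispensed with.

**Proposition 4** (Unlearned locations). *Fix $J$. Suppose that the locations of an ME test are drawn independently of the data, from any law, and that its bandwidths and $\gamma\ge J/n$ are tuned on the training sample in any way. Then its separation rate is at least $c(\log n)^{-s-1/2}$.*

Finally, we optimize over all features. Let $\epsilon^*(n,S)$ be the infimum of the separation rates of all $(J,W)$-tests with $J+W\le S$ and $J\le n^{4s/d}$. The last condition is vacuous when $s\ge d/4$ and $S\le n$.

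**Theorem 5** (Power versus size). *Let $2\log_2n\le S\le n$, and let $\Psi$ be as in (1). If $s>d/4$, then*
$$\epsilon^*(n,S)\asymp\Psi(n,S)=\max\big\{n^{-\frac{2s}{4s+d}},\ (n\sqrt S)^{-\frac s{2s+d}}\big\}.$$
*If $s\le d/4$, then*
$$c\,\Psi(n,S\log n)\le\epsilon^*(n,S)\le C\,\Psi(n,S/\log n).$$
*The upper bounds are attained by the ME test or by a single signed sum of Gaussian features.*

Corollary 3 and Theorem 5 are proved in Sec. D, and Proposition 4 in Sec. E.

## 4 Consequences

**1. Choice of $J$.** In the range of Corollary 3, quadrupling the number of locations has the same effect on the rate as doubling the sample. For $s>d/4$, order $n^{2d/(4s+d)}$ locations are necessary and sufficient for the minimax rate.

**2. Value of learning.** For fixed $J$, learning one location detects every difference of norm $\epsilon$ with $O(\epsilon^{-2-d/s})$ observations. Tuning only the bandwidth, as in Proposition 4, needs $\exp(c\,\epsilon^{-2/(2s+1)})$ observations. This is a worst-case counterpart of the gap between ME-full and ME-grid observed by Jitkrittum et al.

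**3. Size of classifiers.** Suppose that the $t$-test on a learned witness is minimax optimal. Whether the witness is a tree, a neural network or a kernel expansion, it needs at least order $n^{2d/(4s+d)}$ bits when $d<4s$, and at least order $n/\log n$ bits when $d\ge4s$.

**4. Detection without localization.** Take $J=1$ and $W=O(\log n)$ in Theorem 1. For any rule that picks one of polynomially many regions, locations or frequencies, there is a difference of norm $c(n\sqrt{\log n})^{-s/(2s+d)}$ for which a fresh sample confirms the choice with probability at most $\alpha+\delta$. That difference is polynomially larger than those the MMD test is guaranteed to detect.

**5. What is not proved.** The logarithmic gaps for $J<\log^2n$ and for $s\le d/4$ remain. So does the case of more than $n^{4s/d}$ features when $s<d/4$. Our bandwidths depend on $s$. The lower bounds concern thresholds of order $\sqrt J$, and do not cover permutation thresholds that fall below that order. They cover locations found by gradient ascent, but we do not show that gradient ascent attains them.

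---

# Supplementary Material

## A Algorithm

The test of Theorem 2 proceeds as follows.

1. Set $h=(n\sqrt J)^{-1/(2s+d)}$, $\gamma=h^d$ and $\kappa=8\pi^{d/4}$.
2. Draw $\mathbf v_2,\dots,\mathbf v_J$ and candidates $V_1,\dots,V_n$ independently and uniformly from $\mathcal X^+:=[-1,2]^d$.
3. On the training sample, compute $Y_r=(nh^d)^{-1/2}\big|\sum_{i}[k_h(\mathbf x'_i,V_r)-k_h(\mathbf y'_i,V_r)]\big|$ for each $r$.
4. Set $\mathbf v_1=V_{\hat r}$, where $\hat r$ maximizes $Y_r-\kappa\log r$.
5. Compute $U$ on the test sample with $F=(k_h(\cdot,\mathbf v_j))_{j=1}^J$. Reject if $U>t_\alpha\sqrt J$.

## B Proof of Theorem 1

### B.1 Notations and the sign representation

Following Eaton and Efron (1970), we write the statistic as a quadratic form in signs. Condition on the selected $(F,\gamma)$. Draw independent fair signs $\sigma_i$. Let $w_i=(\mathbf x_i,\mathbf y_i)$ if $\sigma_i=1$, and $w_i=(\mathbf y_i,\mathbf x_i)$ otherwise. The $w_i$ are i.i.d. with density $\varrho$, and given $w=(w_i)$ the signs are independent with means $\eta_i=\eta(w_i)$, where
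$$
\varrho(\mathbf x,\mathbf y)=\frac{p(\mathbf x)q(\mathbf y)+q(\mathbf x)p(\mathbf y)}2,\qquad \eta(\mathbf x,\mathbf y)=\frac{p(\mathbf x)q(\mathbf y)-q(\mathbf x)p(\mathbf y)}{2\varrho(\mathbf x,\mathbf y)} .
$$
Let $\zeta(\mathbf x,\mathbf y)=F(\mathbf x)-F(\mathbf y)$ and $\zeta_i=\zeta(w_i)$. Since $\mathbf z_i=\sigma_i\zeta_i$, the matrix $\mathbf A$ depends only on $w$. With $\Pi_{il}:=\zeta_i^\top\mathbf A^{-1}\zeta_l$,
$$U=\sum_{i\ne l}\sigma_i\sigma_l\Pi_{il},\qquad 0\preceq\Pi\preceq I,\qquad\operatorname{tr}\Pi\le J.$$
Define
$$\Delta:=\sum_{i,l}\eta_i\eta_l\Pi_{il},\qquad D:=\sum_i\eta_i^2\Pi_{ii}.$$

**Lemma 6.** *We have $\mathbb E[U\mid w]=\Delta-D$ and $\operatorname{Var}(U\mid w)\le2J+8(\Delta+D)$. Consequently:*

*(a) The test has level $\alpha$.*

*(b) For each $\delta>0$ there is $\delta'>0$ such that $\mathbb E(\Delta+D)\le\delta'\sqrt J$ implies $\mathbb P(\text{reject})\le\alpha+\delta$.*

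*(c) For each $\beta'>0$ there is $C$ such that $\Delta\ge\max\{2D,C\sqrt J\}$ implies $\mathbb P(\text{reject}\mid w)\ge1-\beta'$.*

*Proof.* Let $\Pi^\circ$ be $\Pi$ with its diagonal set to zero. Then
$$U=\eta^\top\Pi^\circ\eta+2(\sigma-\eta)^\top\Pi^\circ\eta+(\sigma-\eta)^\top\Pi^\circ(\sigma-\eta).$$
The last two terms are centred and uncorrelated. Their variances are at most $4|\Pi^\circ\eta|^2\le8\Delta+8D$ and $2\operatorname{tr}\Pi^2\le2J$.

Under the null, $\eta=0$, and Cantelli's inequality gives the level $2/(2+t_\alpha^2)=\alpha$.

For (b), Markov's inequality gives $\Delta+D\le\sqrt{\delta'J}$ except with probability $\sqrt{\delta'}$. On that event, Cantelli's inequality bounds the conditional rejection probability by
$$\frac{2+8\sqrt{\delta'}}{2+8\sqrt{\delta'}+(t_\alpha-\sqrt{\delta'})^2},$$
which tends to $\alpha$ as $\delta'\to0$.

For (c), take $C\ge4t_\alpha$. The conditional mean then exceeds the threshold by at least $\Delta/4$. Chebyshev's inequality bounds the error by $16(2J+12\Delta)/\Delta^2\le32/C^2+192/C$. ∎

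### B.2 Reduction to a quadratic form

**Lemma 7.** *For each $(F,\gamma)$ and $n\ge2$, there is a positive semidefinite operator $K$ on $L^2(\mathcal X)$, with $\|K\|_{\rm op}\le1$ and $\operatorname{tr}K\le J$, that has the following property. For all $u$ with $\int u=0$ and $\|u\|_\infty\le\frac12$, under $p=1+u$ and $q=1-u$,*
$$\mathbb E(\Delta+D)\le C\big(J\|u\|_\infty^2+n\langle u,Ku\rangle\big).\tag{3}$$
*If $|\zeta|^2\le n\gamma$ everywhere, then (3) also holds with $\langle u,Ku\rangle$ replaced by $|\int Fu|^2/\gamma$.*

*Proof.* Here $\varrho=1-u(\mathbf x)u(\mathbf y)\in[\frac34,\frac54]$ and $\eta\varrho=u(\mathbf x)-u(\mathbf y)$. Thus $|\eta|\le3\|u\|_\infty$ and $D\le9J\|u\|_\infty^2$.

Split the indices into halves $I_1,I_2$ of size at least $\lfloor n/2\rfloor$. Then $\Delta\le2\Delta_1+2\Delta_2$, where $\Delta_j=|\mathbf A^{-1/2}\sum_{i\in I_j}\eta_i\zeta_i|^2$. We construct an operator for $\Delta_1$. The same construction applies to $\Delta_2$, and we take $K$ to be the average of the two.

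*A normalizer whose law does not depend on $u$.* Let $\nu$ be the uniform law on $\mathcal X^2$. Since $\varrho\ge\frac12$, we may generate each $w_i$, $i\in I_2$, by tossing a fair coin and drawing from $\nu$ on heads and from the density $2\varrho-1$ on tails. Let $m$ be the number of heads, and set
$$\mathbf A_0:=n\gamma I+\sum_{\text{heads}}\zeta_i\zeta_i^\top\preceq\mathbf A .$$
The pair $(m,\mathbf A_0)$ is independent of $(w_i)_{i\in I_1}$, and its law does not depend on $u$. Also, $\mathbb E\frac1{m+1}\le\frac{2}{|I_2|+1}\le\frac4n$. Define two functions on $\mathcal X^2$:
$$b:=\zeta^\top\mathbf A_0^{-1}\zeta,\qquad\phi:=\frac{\mathbf A_0^{-1/2}\zeta}{1+b}.$$

*Trace.* We use the leverage argument of Cohen et al. (2015). Add one more draw from $\nu$ to the $m$ existing ones, and form the matrix $\Pi$ of these $m+1$ points with the same ridge $n\gamma$. Its diagonal entries are exchangeable and sum to at most $J$. The entry of the new point is $b/(1+b)$. Hence
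$$\mathbb E\int|\phi|^2d\nu\le\mathbb E\int\frac b{1+b}\,d\nu\le\frac{4J}n .\tag{4}$$

*Norm.* Now add two draws from $\nu$, numbered 1 and 2, and form the matrix $\Pi$ of the $m+2$ points. Let $f\in L^2(\nu)$ have values $f_i$ at these points. Then $\sum_{i\ne l}f_if_l\Pi_{il}\le\sum_if_i^2$, so exchangeability gives
$$\mathbb E[f_1f_2\Pi_{12}\mid m]\le\frac{\|f\|^2}{m+1}.$$
Let $\mathbf B$ be the $2\times2$ matrix with entries $b_{il}=\zeta_i^\top\mathbf A_0^{-1}\zeta_l$. The corresponding block of $\Pi$ is $I-(I+\mathbf B)^{-1}$. Therefore
$$
\Pi_{12}=\frac{b_{12}}{(1+b_{11})(1+b_{22})-b_{12}^2}=\sum_{r\ge0}\frac{b_{12}^{2r+1}}{[(1+b_{11})(1+b_{22})]^{r+1}} .
$$
Given $\mathbf A_0$, every term is a positive semidefinite kernel in the two new points, by the Schur product theorem. The term $r=0$ is the inner product of their values of $\phi$. All terms have the same sign and $|\Pi_{12}|\le1$, so we may integrate term by term. Dropping the terms with $r\ge1$ gives
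$$\mathbb E\Big|\int f\phi\,d\nu\Big|^2\le\frac{4\|f\|^2}n .\tag{5}$$

Define $K_1$ on $L^2(\mathcal X)$ by
$$\langle f,K_1f\rangle:=\frac n4\,\mathbb E\Big|\int f(\mathbf x)\phi(\mathbf x,\mathbf y)\,d\nu\Big|^2 .$$
It does not depend on $u$. By (5) its norm is at most 1. By (4) and Bessel's inequality its trace is at most $J$.

*Conclusion.* Write
$$\sum_{i\in I_1}\eta_i\zeta_i=\sum_{i\in I_1}\frac{\eta_i\,b(w_i)}{1+b(w_i)}\zeta_i+\mathbf A_0^{1/2}\sum_{i\in I_1}\eta_i\phi(w_i).$$
Apply $\Pi\preceq I$, for the full test sample, to the first sum, and $\mathbf A_0\preceq\mathbf A$ to the second. This gives
$$\Delta_1\le2\sum_{i\in I_1}\eta_i^2\frac{b(w_i)}{1+b(w_i)}+2\Big|\sum_{i\in I_1}\eta_i\phi(w_i)\Big|^2 .$$
By (4), the first term has mean at most $CJ\|u\|_\infty^2$. Given $\mathbf A_0$, the summands of the second are i.i.d. Its mean is therefore at most
$$2n\,\mathbb E\int\eta^2|\phi|^2\varrho\,d\nu+2n^2\,\mathbb E\Big|\int\eta\phi\varrho\,d\nu\Big|^2\le CJ\|u\|_\infty^2+32n\langle u,K_1u\rangle .$$
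Here we used $\int\eta\phi\varrho\,d\nu=2\int u(\mathbf x)\phi\,d\nu$, which holds because $\phi$ is antisymmetric. This proves (3).

If $|\zeta|^2\le n\gamma$, then $b\le1$. Put $\tilde\phi=\mathbf A_0^{-1/2}\zeta$, so that $\Delta_1\le|\sum_{I_1}\eta_i\tilde\phi(w_i)|^2$. Repeat the last display, using $|\tilde\phi|^2\le2b/(1+b)$, $\int\eta\tilde\phi\varrho\,d\nu=2\mathbf A_0^{-1/2}\int Fu$ and $\mathbf A_0\succeq n\gamma I$. ∎

### B.3 Bound on the gain from training

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|=1$. For small $\epsilon$, divide $\mathcal X$ into $N=\ell^d$ cubes, where $\ell=\lfloor(c_\psi/\epsilon)^{1/s}\rfloor$. Let $\psi_l$ be $\psi$ rescaled to the $l$-th cube with its height unchanged, and put
$$u_\theta:=\epsilon\sum_{l=1}^N\theta_l\psi_l,\qquad\theta\in\{\pm1\}^N .$$
Then $\|u_\theta\|=\epsilon$ and $\|u_\theta\|_\infty\le C\epsilon$. The supports are disjoint, so $\|u_\theta\|_{\dot H^j}\le C\epsilon\ell^j$ for $j=\lceil s\rceil$. Hölder's inequality in the Fourier domain gives the same bound for $j=s$. Thus $(1+u_\theta,1-u_\theta)\in\mathcal P$ when $c_\psi$ is small. Let $\theta$ be uniform, and set $a:=n\epsilon^2/N\asymp n\epsilon^{2+d/s}$.

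**Lemma 8.** *Let $\hat K$ be selected, using the training sample, from $2^W$ fixed positive semidefinite operators of norm at most 1 and trace at most $J$. Then*
$$n\,\mathbb E\langle u_\theta,\hat Ku_\theta\rangle\le aJ+Ca(a+\epsilon^2\log N)(J+W).$$

*Proof.* The functions $\sqrt N\psi_l$ are orthonormal. Let $\hat{\mathbf K}$ be the matrix of $\hat K$ in this system. It obeys the same norm and trace bounds, and $n\langle u_\theta,\hat Ku_\theta\rangle=a\,\theta^\top\hat{\mathbf K}\theta$.

A training point in cube $l$ contributes a factor $1+\theta_le$ to the likelihood, where $e$ is the value of $\pm\epsilon\psi_l$ at that point. The posterior of $\theta$ is therefore a product measure. Its means are $\hat\theta_l=\tanh H_l$, where $H_l$ is the sum of $\operatorname{artanh}e$ over the points in cube $l$. Hence
$$\mathbb E[\theta^\top\hat{\mathbf K}\theta\mid\text{training sample}]\le J+\hat\theta^\top\hat{\mathbf K}\hat\theta .$$

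Condition on which cube contains each training point, and let $n_l$ be the counts. This information is independent of $\theta$, since each cube has mass $1/N$ under both densities. Given it, the $\hat\theta_l$ are independent and centred.

Given also $\theta_l$, the variable $H_l$ is a sum of $n_l$ independent terms of size $O(\epsilon)$. Each has mean $O(\epsilon^2)$, because $e$ has mean zero under the uniform law on the cube. By Hoeffding's inequality, $H_l$ has sub-Gaussian norm $O(\epsilon\sqrt{n_l}+\epsilon^2n_l)$. Since $|\hat\theta_l|\le\min\{|H_l|,1\}$, the variable $\hat\theta_l$ has sub-Gaussian norm $O(\epsilon\sqrt{n_l})$.

Lemmas 12(iii) and 13 now bound the conditional mean of $\hat\theta^\top\hat{\mathbf K}\hat\theta$ by $C\epsilon^2(J+W)\max_ln_l$. Finally, $\mathbb E\exp(n_l)\le\exp(4n/N)$, so $\mathbb E\max_ln_l\le4n/N+\log N$. ∎

### B.4 Completing the proof

Let $\epsilon$ be the right side of (2). For small $c$, we have $a\le1$ and $\epsilon^2\log N\le1$. Condition on the test's own randomness. Apply Lemma 7 given $\theta$ and the training sample, and then Lemma 8. Averaging over everything gives
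$$\frac{\mathbb E(\Delta+D)}{\sqrt J}\le C\Big(a\sqrt J+\epsilon^2\sqrt J+\frac{Wa^2}{\sqrt J}+\frac{Wa\epsilon^2\log N}{\sqrt J}\Big).$$
We have $a\asymp n\epsilon^{2+d/s}$ and $\log N\le C\log(n/c)$. By the four entries of (2), in order, the four terms tend to zero with $c$, uniformly in $n,J,W$. Lemma 6(b) then bounds the power, averaged over $\theta$, by $\alpha+\delta$. So the bound holds for some $\theta$, and for it $\|p-q\|=2\epsilon$. ∎

## C Proof of Theorem 2

### C.1 Two preliminary bounds

Let $(p,q)\in\mathcal P$ and $g=p-q$. The witness function is $\mu(\mathbf v):=\int k_h(\mathbf x,\mathbf v)g(\mathbf x)\,d\mathbf x$.

**Lemma 9.** *If $h$ is small and $\|g\|\ge2Lh^s$, then*
$$ch^{2d}\|g\|^2\le\int_{\mathcal X^+}\mu^2\le\int_{\mathbb R^d}\mu^2\le Ch^{2d}\|g\|^2,\qquad\int\mu g\ge ch^d\|g\|^2,\qquad\sup\mu^2\le Ch^d\|g\|^2 .$$

*Proof.* The Fourier transform of $\mu$ is $(2\pi h^2)^{d/2}e^{-h^2|\boldsymbol\omega|^2/2}\hat g$. Frequencies above $1/h$ carry at most $L^2h^{2s}\le\|g\|^2/4$ of the energy of $g$. Plancherel's identity gives the integral bounds over $\mathbb R^d$.

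Outside $\mathcal X^+$, only the part of the kernel at distance at least 1 contributes. That part has $L^1$ norm $o(h^d)$, so Young's inequality bounds the integral of $\mu^2$ there by $o(h^{2d})\|g\|^2$. The last claim is the Cauchy–Schwarz inequality. ∎

**Lemma 10.** *Fix $(F,\gamma)$ and $\xi\in\mathbb R^J\setminus\{0\}$. Let $f=\xi^\top F$ and*
$$\Lambda:=\frac{n(\int fg)^2}{\int_{\mathcal X}f^2+\gamma|\xi|^2}.$$
*For every $\beta'>0$, we have $\Delta\ge\beta'\Lambda/32$ with probability at least $1-\beta'-32/\Lambda$.*

*Proof.* By Cauchy–Schwarz, $\Delta\ge(\sum_i\eta_i\xi^\top\zeta_i)^2/\xi^\top\mathbf A\xi$. Since $p,q\le2$, we have $\mathbb E(\xi^\top\zeta_i)^2\le8\int f^2$. The sum in the numerator thus has mean $n\int fg$ and variance at most $8n\int f^2$. The denominator has mean at most $8n(\int f^2+\gamma|\xi|^2)$. Apply Chebyshev's inequality to the former and Markov's to the latter. ∎

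### C.2 The locations capture enough signal

Let $\beta'=\beta/6$ and suppose that $\|g\|\ge C_0h^s$. No other constant in this section depends on $c_0$ or $C_0$, which we choose small and large, respectively. The choice of $h$ gives
$$Jh^d\le1,\qquad nh^d=\Big(\frac{n^{4s/d}}J\Big)^{\frac d{4s+2d}}\ge c_0^{-\frac d{4s+2d}},\qquad a:=nh^d\|g\|^2\ge\frac{C_0^2}{\sqrt J}.$$
Let $Z(\mathbf v):=n\mu(\mathbf v)^2/h^d$, and write $Z$ for its value at a uniform point of $\mathcal X^+$. By Lemma 9, $\mathbb EZ\ge2c_1a$ for some $c_1>0$, and $\sup Z\le Ca/h^d$. Put $\tau=c_1\beta'/8$ and $T=\tau Ja$.

We claim that, with probability at least $1-2\beta'$, there is a vector $\xi$ with $\xi_j\in\{0,\mu(\mathbf v_j)\}$ such that $f=\xi^\top F$ satisfies
$$\frac{n|\xi|^2}{h^d}\ge cJa,\qquad\int f^2\le Ch^d|\xi|^2.\tag{6}$$
At least one of the following two cases holds.

*Case 1: $\mathbb E[Z\,1\{Z\le T\}]\ge c_1a$.* Then $T\ge c_1a$, which forces $J\ge2$. Set $\xi_1=0$ and $\xi_j=\mu(\mathbf v_j)1\{Z(\mathbf v_j)\le T\}$ for $j\ge2$.

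The variable $n|\xi|^2/h^d$ is a sum of $J-1$ independent terms in $[0,T]$. Its mean is at least $c_1Ja/2$, and its variance is at most $T$ times its mean. It falls below half its mean with probability at most $8\tau/c_1=\beta'$. Moreover,
$$\int f^2\le(\pi h^2)^{d/2}\sum_{j\ge2}\xi_j^2\sum_{l\ge2}e^{-|\mathbf v_j-\mathbf v_l|^2/4h^2},$$
and the right side has mean at most $Ch^d(1+Jh^d)\,\mathbb E|\xi|^2$. Markov's inequality completes (6).

*Case 2: $\mathbb E[Z\,1\{Z>T\}]\ge c_1a$.* There is a $z\ge T$ with
$$\mathbb P(Z>z)\ge\log(1/\beta')\max\{z^{-2},n^{-1}\}.\tag{7}$$
Otherwise, integrating the tail would give
$$\mathbb E[Z\,1\{Z>T\}]\le\log\frac1{\beta'}\Big(\frac2T+\frac{\sup Z}n\Big)\le a\log\frac1{\beta'}\Big(\frac2{\tau C_0^4}+\frac C{nh^d}\Big)<c_1a .$$
By (7), with probability at least $1-\beta'$, some index $r\le\min\{\lceil z^2\rceil,n\}$ has $Z(V_r)>z$.

Given $V_r$, the normalized sum defining $Y_r$ has variance at most $4\pi^{d/2}$. Its centred terms are bounded by $2(nh^d)^{-1/2}\le2$. Bernstein's inequality gives
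$$\mathbb P\big(|Y_r-\sqrt{Z(V_r)}|>\kappa x/2\big)\le2e^{-x}\qquad(x\ge1).$$
Take $x=\log(4/\beta')+2\log r$ and sum over $r$. With probability at least $1-\beta'$, we have $|Y_r-\sqrt{Z(V_r)}|\le\kappa\log r+C$ for all $r$.

On both events, the definition of $\hat r$ yields
$$\sqrt{Z(\mathbf v_1)}\ge\sqrt z-2\kappa\log\lceil z^2\rceil-2C\ge\sqrt z/2,$$
because $z\ge T\ge\tau C_0^2$ is large. So (6) holds with $\xi=(\mu(\mathbf v_1),0,\dots,0)$.

### C.3 Completing the proof

For the vector in (6), $\int fg=|\xi|^2$, and hence $\Lambda\ge cJa$. By Lemma 10, there is $c_2>0$ such that $\Delta\ge c_2Ja$ with overall probability at least $1-4\beta'$.

It remains to bound $D$. Let $\zeta_i'$ and $\Pi'$ be formed without the learned feature. We have $\Pi=I-n\gamma(\mathbf G+n\gamma I)^{-1}$, where $\mathbf G=(\zeta_i^\top\zeta_l)_{i,l}$. The learned feature adds a positive semidefinite matrix of rank at most one to $\mathbf G$. Thus $0\preceq\Pi-\Pi'\preceq I$ has rank at most one, and
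$$D\le1+\frac1{nh^d}\sum_i\eta_i^2|\zeta_i'|^2 .$$
Averaging over the random locations gives $\mathbb E[|\zeta_i'|^2\mid w]\le CJh^d$. Also, $\mathbb E\eta_i^2\le C\|g\|^2$, since $2\varrho\eta=g(\mathbf x)q(\mathbf y)-q(\mathbf x)g(\mathbf y)$ and $\varrho\ge\frac14$. Therefore
$$\mathbb ED\le1+\frac{CJa}{nh^d}.$$
For small $c_0$ and large $C_0$, we get $D\le c_2Ja/2$ with probability at least $1-\beta'$. Since $Ja\ge C_0^2\sqrt J$, Lemma 6(c) gives power at least $1-6\beta'=1-\beta$. ∎

## D Proofs of Corollary 3 and Theorem 5

### D.1 Proof of Corollary 3

The upper bound is Theorem 2.

For the lower bound, note that on the stated ranges all partial derivatives of $U$ in the $O(J)$ parameters are bounded by a fixed power of $n$, uniformly in the data. Rounding the parameters to a grid of mesh $n^{-C}$ thus changes $U$ by at most $1/n$. Whenever the original test rejects, so does a $(J,W)$-test with $W=O(J\log n)$ and a fixed level $\alpha'\in(\alpha,1-\beta)$.

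Apply Theorem 1 to that test. The second entry of (2) is at least the first, because $J\le n^{4s/d}$. The fourth is at least $c(n\sqrt J\log^2n)^{-s/(4s+d)}$, which also exceeds the first. The third is at least $c(nJ^{1/4}\sqrt{\log n})^{-s/(2s+d)}$, and $J^{1/4}\sqrt{\log n}\le\max\{\sqrt J,\log n\}$. This gives both lower bounds. The argument for the $2J$ features of the SCF test is the same. ∎

### D.2 A witness built from training points

For rough densities we use the witness of Kübler et al. (2022) and Shekhar et al. (2022) on a subsample. The product $nM$ below is familiar from Gerber and Polyanskiy (2024).

**Lemma 11.** *For each integer $M$ with $n^{2s/(2s+d)}\le M\le n$, there is a $(1,CM\log n)$-test with separation rate at most $C(nM)^{-s/(4s+d)}$.*

*Proof.* Take $h=(nM)^{-1/(4s+d)}$, $\gamma=h^d$ and
$$f=\sum_{j\le M}\big[k_h(\cdot,\mathbf x_j')-k_h(\cdot,\mathbf y_j')\big].$$
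Suppose that $\|g\|\ge C_1h^s$ with $C_1$ large. Then $n\|g\|^2\ge M\|g\|^2\ge C_1^2$.

By Lemma 9, the variable $\int fg=\sum_j[\mu(\mathbf x_j')-\mu(\mathbf y_j')]$ has mean at least $cMh^d\|g\|^2$ and variance at most $CMh^{2d}\|g\|^2$. Also, $\mathbb E\int f^2\le C(M^2h^{2d}\|g\|^2+Mh^d)$. With probability at least $1-\beta/2$, therefore,
$$\Lambda\ge c\min\{n\|g\|^2,\ nMh^d\|g\|^4\}\ge cC_1^2 .$$

Round the $2M$ centres to a grid of mesh $n^{-6}$, so that $f$ is specified by $O(M\log n)$ bits. Since $h\ge h^d\ge n^{-2}$, this changes $f$ by $O(n^{-3})=o(h^d)$ uniformly, and the bound on $\Lambda$ is preserved. As $D\le1$, Lemmas 10 and 6(c) finish the proof. ∎

### D.3 Proof of Theorem 5

Note first that
$$(n\sqrt S)^{-\frac s{2s+d}}\le(nS)^{-\frac s{4s+d}}\iff S\le n^{4s/d}.\tag{8}$$

*Lower bounds.* We recall Ingster's argument, which applies to every test. Under the prior of Sec. B.3, the likelihood ratio of the $4n$ observations against the uniform law has second moment
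$$\mathbb E_{\theta,\theta'}\big(1+\langle u_\theta,u_{\theta'}\rangle\big)^{4n}\le\cosh(4n\epsilon^2/N)^N\le\exp(8n^2\epsilon^4/N).$$
For $\epsilon=cn^{-2s/(4s+d)}$ with small $c$, this is close enough to 1 that the average power is below $1-\beta$.

Next, since $J,W\le S$ and $J\le n^{4s/d}$, Theorem 1 gives
$$\epsilon^*(n,S)\ge c\min\big\{(n\sqrt S)^{-\frac s{2s+d}},\ (nS\log n)^{-\frac s{4s+d}}\big\}.$$
The two bounds give $\epsilon^*(n,S)\ge c\Psi(n,S\log n)$. If $s>d/4$, then $S\le n$ is polynomially smaller than $n^{4s/d}$. The first entry is then the minimum, and $\epsilon^*(n,S)\ge c\Psi(n,S)$.

*Upper bounds.* Theorem 2 with $J=\lfloor\min\{S/2,c_0\bar J\}\rfloor$ gives
$$\epsilon^*(n,S)\le C\Big(n\sqrt{\min\{S,\bar J\}}\Big)^{-\frac s{2s+d}}.$$
If $s\ge d/4$, then $\bar J=n^{2d/(4s+d)}$, and this equals $C\Psi(n,S)$.

Suppose that $s<d/4$, so that $\bar J=n^{4s/d}$. If $S/\log n\le\bar J$, the last display is at most $C\Psi(n,S/\log n)$ by (8). Otherwise, $M=\lfloor cS/\log n\rfloor$ exceeds $n^{2s/(2s+d)}$, and Lemma 11 with (8) gives the same bound. ∎

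## E Proof of Proposition 4

Let $\delta=(1-\alpha-\beta)/3$. Place $\lceil J/\delta\rceil$ disjoint balls of radius $3\rho$ in $\mathcal X$, for a fixed $\rho>0$. One of them, with centre $\mathbf o$, contains a location with probability at most $\delta$.

Let $r=\lceil2\log_2n\rceil$. Inside the ball of radius $\rho/2$ about $\mathbf o$, place $r+1$ disjoint smooth product bumps of height 1. Take them to be translates of one another along the first coordinate, with width of order $1/r$ in that coordinate and a fixed profile in the others.

Some nonzero combination of these bumps annihilates all polynomials of degree less than $r$ in $x_1$, since this imposes only $r$ linear constraints. Scale it so that its largest coefficient in absolute value is $cr^{-s}$, and call the result $u$. Then $\int u=0$, $\|u\|_\infty\to0$ and $\|u\|\ge c'r^{-s-1/2}$. The interpolation argument of Sec. B.3 shows that $(1+u,1-u)\in\mathcal P$ for small $c$.

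Suppose that $|\mathbf v-\mathbf o|\ge3\rho$. Fix the coordinates $x_2,\dots,x_d$ of a point in the support of $u$, and let $x_1$ range over the complex disc $|x_1-o_1|\le\rho$. The real part of $\sum_i(x_i-v_i)^2$ is at least $(3\rho/2)^2-\rho^2>0$. Thus $|k_h(\mathbf x,\mathbf v)|\le1$ on the disc, for every $h>0$.

By Cauchy's estimates, the Taylor polynomial of degree $r-1$ in $x_1$ approximates $k_h$ to within $2^{1-r}$ on the support of $u$. Hence
$$\Big|\int k_h(\mathbf x,\mathbf v)u(\mathbf x)\,d\mathbf x\Big|\le2^{1-r}\le2n^{-2}\qquad\text{for all }h>0.$$

Now condition on the training sample, and on locations that all avoid the chosen ball. Since $|\zeta|^2\le J\le n\gamma$, the last part of Lemma 7 gives
$$\mathbb E(\Delta+D)\le C\big(J\|u\|_\infty^2+n^{-2}\big)\to0 .$$
By Lemma 6(b), the overall power is at most $\alpha+2\delta<1-\beta$ for large $n$. ∎

## F External lemmas

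**Lemma 12** (Standard inequalities; for (iii) see Vershynin, 2018, Ch. 2).

*(i) Cantelli. If $X$ has variance at most $v$, then $\mathbb P(X-\mathbb EX\ge t)\le v/(v+t^2)$ for $t>0$.*

*(ii) Bernstein. Let $X$ be a sum of independent centred terms bounded by $b$ in absolute value, with $\operatorname{Var}X\le v$. Then $\mathbb P(|X|>\sqrt{2vx}+2bx/3)\le2e^{-x}$.*

*(iii) Hoeffding. A sum of $m$ independent centred terms bounded by $b$ has sub-Gaussian norm at most $Cb\sqrt m$. A centred variable $X$ of sub-Gaussian norm at most $b$ satisfies $\mathbb Ee^{tX}\le e^{Ct^2b^2}$ for all real $t$.*

**Lemma 13** (Quadratic forms, after Hsu et al., 2012). *Suppose that $\mathbb Ee^{\langle\mathbf t,X\rangle}\le e^{v|\mathbf t|^2/2}$ for all $\mathbf t$. Let $\mathbf K_1,\dots,\mathbf K_M$ satisfy $0\preceq\mathbf K_i\preceq I$ and $\operatorname{tr}\mathbf K_i\le J$. Then*
$$\mathbb E\max_iX^\top\mathbf K_iX\le4v\,(\log M+J/2).$$

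*Proof.* For an independent standard normal vector $G$,
$$\mathbb Ee^{X^\top\mathbf K_iX/4v}=\mathbb Ee^{\langle\mathbf K_i^{1/2}G,X\rangle/\sqrt{2v}}\le\mathbb Ee^{G^\top\mathbf K_iG/4}=\det(I-\mathbf K_i/2)^{-1/2}\le e^{J/2}.$$
Sum over $i$ and apply Jensen's inequality. ∎
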